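\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\PX}{\mathcal{P}_{\mathcal{X}}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\SN}{\mathcal{S}_N}
\newcommand{\bI}{\mathbf{I}_N}
\newcommand{\DNN}{\mathcal{F}_{\mathrm{DNN}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\title{Linear Attention is a Series Estimator:\\ A Short Proof of Minimax Optimal In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
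A pretrained transformer can solve a regression problem from the examples in its prompt alone. Kim, Nakamaki and Suzuki (2024) showed that a deep ReLU network followed by one linear attention layer does so at nearly the minimax rate over Besov spaces. In this paper, we give a short, self-contained proof of their theorem. When the features are orthonormal and the attention matrix is the identity, the model is a classical series estimator, whose risk follows from the Pythagorean theorem and the variance of a sample mean. Piecewise polynomials provide such features, since they can be orthonormalized one cell at a time. The argument needs no matrix concentration and no stability or refinement theory for splines. It also removes a logarithmic factor and the lower bound on the context length from the original statement.
\end{abstract}

\section{Introduction}

\emph{In-context learning} (ICL) is the ability of a pretrained model to infer a task from examples in its input while its weights stay fixed \citep{Brown20}. A basic statistical question is whether this uses the examples as efficiently as an estimator designed for the task. \citet{Kim24} answered it for a transformer made of a deep neural network (DNN) with $N$ outputs and one linear attention layer. Suppose the model is pretrained on $T$ prompts of length $n$, with tasks of Besov smoothness $\alpha$ on $[0,1]^d$. Their main result, Theorem 4.5 of that paper, bounds its risk by a constant times
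\begin{equation}\label{eqn:kns}
N^{-2\alpha/d}+\frac{N\log N}{n}+\frac{N^2\log N}{T},\qquad\text{provided } n\gtrsim N\log N.
\end{equation}

Their proof views attention as an approximate solver of a least-squares problem in a B-spline basis. The empirical Gram matrix must then be close to its mean, which is shown with the matrix Bernstein inequality. The mean must be well conditioned, which rests on a stability theorem for B-splines. The resulting error involves the covariance of the task coefficients after all resolutions are rewritten at the finest one, and this is controlled by an induction on the refinement equation. Further inputs include the spline characterization of Besov spaces, the approximation of B-splines by DNNs and the metric entropy of the orthogonal group.

\paragraph{Our contributions.} We prove \eqref{eqn:kns} for the same model without any of these tools.
\begin{itemize}[leftmargin=15pt]
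\item We analyze \textbf{attention as a series estimator}. With orthonormal features and identity attention, each estimated coefficient is an unbiased sample mean. The in-context error is therefore $O(N/n)$ for every bounded task, and no empirical Gram matrix appears.
\item We use \textbf{discontinuous piecewise polynomials} as the ideal features. Different cells are orthogonal under any input distribution, so all conditioning questions reduce to one polynomial space of fixed dimension. The jumps are harmless, because the DNN only has to match the features in mean square.
\item We obtain a \textbf{stronger bound}: the middle term of \eqref{eqn:kns} becomes $N/n$, and the condition on $n$ disappears. With enough pretraining, the model attains the minimax rate with no logarithmic loss.
\end{itemize}
The remaining ingredients, an oracle inequality, a multiplication network and a parameter count, are standard. We prove them too, so the risk bound rests on no quoted theorem of learning or approximation theory.

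Section \ref{sec:2} describes the tasks and the model, Section \ref{sec:3} gives two general risk bounds, and Section \ref{sec:4} deduces the theorem. The supporting statements are proved in the appendix.

\subsection{Other Related Works}

\paragraph{Nonparametric ICL.} \citet{Ching26} reach the exact minimax rate over H\"older classes by having a deep transformer fit local polynomials through gradient descent. \citet{Ma25} study adaptation to unknown smoothness through the posterior regression function. \citet{Anato26} cover univariate Besov classes, including $p<2$, by implementing Lepski's method with softmax attention. These results concern other architectures and do not give \eqref{eqn:kns}. After \citet{Kim24}, the work closest to ours is \citet{Hsu26}. Following \citet{Zhang24}, they take the last attention matrix to be the inverse covariance of their polynomial or spline features. This is a series estimator written in a nonorthogonal basis, but they too bound its error by matrix concentration.

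\paragraph{Classical techniques.} The bias--variance calculation for series estimators is textbook material \citep[Section 1.7]{Tsybakov09}. Our multiplication network is the sawtooth construction of \citet{Yarotsky17}, run at constant width and with bounded weights as in \citet{Elbrachter21}. Cutting off a network outside a cube at a small $L^2$ cost follows \citet{Petersen18}. The oracle inequality and the discretization of parameters are versions of arguments in \citet{Barron91} and \citet{Schmidt20}. From \citet{Kim24} we keep the overall plan of treating each prompt as one observation and comparing the trained model with an explicit one.

\section{Problem Setup}\label{sec:2}

\subsection{Nonparametric Regression}

Let $\XX=[0,1]^d$, and let $\PX$ be a distribution on $\XX$ whose Lebesgue density lies between constants $\rho_->0$ and $\rho_+<\infty$. A task is a random function $F:\XX\to[-B,B]$. It generates $n$ examples and a query pair,
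\[
y_i=F(x_i)+\xi_i\quad(1\le i\le n),\qquad \tilde y=F(\tilde x)+\tilde\xi.
\]
The covariates are i.i.d.\ from $\PX$, and the noise variables are i.i.d., centered and bounded in absolute value by $\sigma$. The task, covariates and noise are independent. All responses are thus bounded by $H:=B+\sigma$. We write $\norm{\cdot}$ for the Euclidean norm and $\dist(F,V)$ for the $L^2(\PX)$-distance from $F$ to a subspace $V$.

\subsection{In-Context Learning}

Let $\FF_N$ be a class of feature maps from $\XX$ to the centered ball of radius $B_N'$ in $\RR^N$, and let $\SN=\{\Gamma\in\RR^{N\times N}\mid 0\preceq\Gamma\preceq C_3\bI\}$ for a constant $C_3\ge1$. Given a prompt, the transformer with parameters $\Theta=(\Gamma,\phi)$ predicts
\[
f_\Theta=\clip_B\bigg(\frac1n\sum_{i=1}^n y_i\,\phi(x_i)^\top\Gamma\,\phi(\tilde x)\bigg),
\]
where $\clip_B$ is the projection onto $[-B,B]$. Pretraining on $T$ independent tasks and prompts returns a measurable minimizer $\widehat\Theta\in\SN\times\FF_N$ of $\frac1T\sum_{t=1}^T(\tilde y^{(t)}-f_\Theta^{(t)})^2$. The risk on a fresh task, and its average over the pretraining data, are
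\[
R(\Theta)=\E\big[(F(\tilde x)-f_\Theta)^2\big],\qquad \bar R(\widehat\Theta)=\E\big[R(\widehat\Theta)\big].
\]

One continuity estimate will serve for both approximation and covering. Let $\Gamma,\Gamma'\in\SN$, and let $\phi,\phi'$ be any maps into the ball of radius $B_N'$. Clipping is $1$-Lipschitz, so changing the three factors of $\phi(x_i)^\top\Gamma\phi(\tilde x)$ one at a time gives
\begin{equation}\label{eqn:lip}
|f_{\Gamma,\phi}-f_{\Gamma',\phi'}|\le HB_N'^2\norm{\Gamma-\Gamma'}_{\mathrm{op}}+HC_3B_N'\bigg(\norm{(\phi-\phi')(\tilde x)}+\frac1n\sum_{i=1}^n\norm{(\phi-\phi')(x_i)}\bigg).
\end{equation}

\section{Risk Bounds for In-Context Learning}\label{sec:3}

Call a subset of $\SN\times\FF_N$ an \emph{$\epsilon$-net} if, for every $\Theta\in\SN\times\FF_N$, it contains some $\Theta'$ with $|f_\Theta-f_{\Theta'}|\le\epsilon$ on all prompts with responses in $[-H,H]$. Let $\mathcal N(\epsilon)$ be the smallest size of an $\epsilon$-net. The following standard inequality, proved in Appendix \ref{app:oracle}, separates out the cost of pretraining.

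\begin{prop}[oracle inequality]\label{thm:oracle}
For all $\Theta\in\SN\times\FF_N$ and $\epsilon>0$,
\[
\bar R(\widehat\Theta)\le 2R(\Theta)+\frac{16H^2\log\mathcal N(\epsilon)}{T}+12H\epsilon.
\]
\end{prop}

\paragraph{Bounding approximation error.} It now suffices to exhibit one good $\Theta$, and we take $\Gamma=\bI$. The next proposition is our entire analysis of what happens in context. It replaces Proposition 3.2 and Appendix A of \citet{Kim24}, together with the refinement estimates needed to apply them.

\begin{prop}[attention as a series estimator]\label{thm:series}
Let $\psi:\XX\to\RR^N$ satisfy $\norm{\psi(x)}\le B_N'$ for all $x$, and suppose its nonzero components form an orthonormal basis of a subspace $V\subset L^2(\PX)$. Then for all $\phi\in\FF_N$,
\[
R(\bI,\phi)\le 2\,\E\dist(F,V)^2+\frac{2H^2N}{n}+8(HC_3B_N')^2\,\E\norm{(\phi-\psi)(\tilde x)}^2.
\]
\end{prop}

\begin{proof}
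Before clipping, $f_{\bI,\psi}$ equals $\sum_j\hat c_j\psi_j(\tilde x)$, where $\hat c_j=\frac1n\sum_i y_i\psi_j(x_i)$. Given $F$, the sample mean $\hat c_j$ has expectation $c_j=\langle F,\psi_j\rangle_{L^2(\PX)}$ and variance at most $H^2/n$. The function $\sum_jc_j\psi_j$ is the orthogonal projection of $F$ onto $V$, and clipping cannot increase the error. By the Pythagorean theorem,
\[
R(\bI,\psi)\le\E\dist(F,V)^2+\sum_{j=1}^N\E(\hat c_j-c_j)^2\le\E\dist(F,V)^2+\frac{H^2N}{n}.
\]
Finally, $R(\bI,\phi)\le2R(\bI,\psi)+2\E(f_{\bI,\phi}-f_{\bI,\psi})^2$, and \eqref{eqn:lip} bounds the last term.
\end{proof}

\section{Minimax Optimality of In-Context Learning}\label{sec:4}

\subsection{Besov Tasks and DNNs}

Let $2\le p\le\infty$, $0<q\le\infty$, $\alpha>d/p$ and $r=\lfloor\alpha\rfloor+1$. Write $w_{r,p}(f,t)$ for the $r$th modulus of smoothness of $f$ in $L^p(\XX)$. The Besov space $B^\alpha_{p,q}(\XX)$ has the (quasi-)norm $\norm{f}_{L^p}+\norm{t^{-\alpha}w_{r,p}(f,t)}_{L^q(\mathrm dt/t)}$. Its unit ball is uniformly bounded, and the clipping level $B$ is chosen to be such a bound. The benchmark for optimality is the classical minimax rate $n^{-\frac{2\alpha}{2\alpha+d}}$ for regression over this ball \citep{Donoho98}.

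Tasks are specified by their B-spline expansions. Fix an integer $m>\alpha+1-1/p$, let $\iota_m$ be the convolution of $m+1$ copies of $1_{[0,1]}$, and set
\[
b_{k,\ell}(x)=2^{kd/2}\prod_{i=1}^d\iota_m(2^kx_i-\ell_i),\qquad k\ge0,\quad \ell\in\{-m,\dots,2^k\}^d.
\]
We use only two immediate properties. First, $\iota_m$ is a polynomial of degree at most $m$ between consecutive integers. Second, $0\le\iota_m\le1$ and $\int\iota_m=1$, so that $\norm{b_{k,\ell}}_{L^2(\XX)}\le1$.

\begin{ass}[tasks]\label{ass:task}
Almost surely, $F$ lies in the unit ball of $B^\alpha_{p,q}(\XX)$ and $F=\sum_{k}\sum_\ell\beta_{k,\ell}b_{k,\ell}$ in $L^2(\XX)$. The coefficients are centered and uncorrelated, with $\E\beta_{k,\ell}^2\lesssim2^{-k(2\alpha+d)}$.
\end{ass}

This is implied by Assumption 4 of \citet{Kim24}, which requires independent coefficients and an extra factor $k^{-2}$ in the variance.

Let $\eta(u)=u\vee0$ act coordinatewise. The class $\DNN(L,W,S,M)$ consists of the maps $A_L\circ\eta\circ\cdots\circ\eta\circ A_1:\XX\to\RR$ with affine $A_l$, hidden width $W$, and at most $S$ nonzero weights and biases, all in $[-M,M]$. With $\Pi$ the projection onto the ball of radius $B_N'$, the feature class is
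\[
\FF_N=\{\Pi\circ(g_1,\dots,g_N)\mid g_j\in\DNN(L,W,S,M)\}.
\]

\begin{ass}[architecture]\label{ass:net}
The width $W\ge W_0:=2d+8$ and the weight bound $M\ge2$ are constants. For a sufficiently large constant $C_0=C_0(\alpha,d,m,\rho_-)$,
\[
C_0\log N\le L\lesssim\log N,\qquad S\ge LW_0(W_0+1),\qquad C_0\sqrt N\le B_N'\lesssim\sqrt N.
\]
\end{ass}

This covers the class of \citet{Kim24}, whose construction has $W=6dm(m+2)+2d$, $M=2(m+1)^m$ and $S=LW^2$, with $L$ and $B_N'$ specified up to constants.\footnote{Their Lemma 4.4 writes $S=O(1)$, which has to be read per layer; its proof uses $S=LW^2$. One may also fix any positive constant in $B_N'\asymp\sqrt N$ and take $C_3$ large instead. Indeed, replacing our comparison model $(\bI,\phi)$ by $(\kappa^2\bI,\phi/\kappa)$ with $\kappa\ge1$ leaves its predictions unchanged.} Throughout, implied constants do not depend on $n,N,T$ or $\epsilon$.

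\subsection{Estimation Error Analysis}

Suppose $N\ge(m+1)^d$, and let $K$ be the largest integer with $(m+1)^d2^{Kd}\le N$, so that $2^{Kd}\asymp N$. Partition $\XX$ into cubes of side $2^{-K}$. Let $V$ be the space of functions that are, on each cube, polynomials of degree at most $m$ in each variable. No continuity is imposed, and $\dim V\le N$. The following lemma is proved in Appendix \ref{app:besov}.

\begin{lemma}\label{thm:three}
Under Assumptions \ref{ass:task} and \ref{ass:net}:
\begin{enumerate}[label=\normalfont(\roman*),leftmargin=25pt]
\item $\E\dist(F,V)^2\lesssim N^{-2\alpha/d}$.
\item There are $\psi$ as in Proposition \ref{thm:series} and $\phi^*\in\FF_N$ with $\E\norm{(\phi^*-\psi)(\tilde x)}^2\lesssim N^{-1-2\alpha/d}$.
\item $\log\mathcal N(\epsilon)\lesssim(N^2+NL)\log(N/\epsilon)$ for $0<\epsilon\le1$.
\end{enumerate}
\end{lemma}

\begin{thm}[minimax optimality of ICL]\label{thm:main}
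Under Assumptions \ref{ass:task} and \ref{ass:net}, for all $n,T\ge1$ and $N\ge2$,
\[
\bar R(\widehat\Theta)\lesssim N^{-\frac{2\alpha}{d}}+\frac Nn+\frac{N^2\log N}{T}.
\]
In particular, let $n\ge2$ and $N\asymp n^{\frac d{2\alpha+d}}$. The risk is $O(n^{-\frac{2\alpha}{2\alpha+d}}\log n)$ if $T\gtrsim n^{\frac{2\alpha+2d}{2\alpha+d}}$, and it is $O(n^{-\frac{2\alpha}{2\alpha+d}})$ if $T\gtrsim n^{\frac{2\alpha+2d}{2\alpha+d}}\log n$.
\end{thm}

\begin{proof}
If $N<(m+1)^d$, the bound follows from $R\le4B^2$. Otherwise, since $B_N'^2\lesssim N$, Proposition \ref{thm:series} and Lemma \ref{thm:three}(i),(ii) give $R(\bI,\phi^*)\lesssim N^{-2\alpha/d}+N/n$. Apply Proposition \ref{thm:oracle} with $\Theta=(\bI,\phi^*)$ and $\epsilon=N^{-2\alpha/d}$, for which Lemma \ref{thm:three}(iii) gives $\log\mathcal N(\epsilon)\lesssim N^2\log N$. The two rates follow by substitution.
\end{proof}

The same argument has two further consequences, neither of which is needed above.

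\begin{rmk}[fewer pretraining tasks]
Restrict $\Gamma$ to diagonal matrices. The comparison model $(\bI,\phi^*)$ is still available, and the count $N^2$ in the proof of Lemma \ref{thm:three}(iii) drops to $N$. The last term of Theorem \ref{thm:main} becomes $N\log^2N/T$, so $T\gtrsim n\log^2n$ tasks suffice for the exact rate. \citet[Remark 4.6]{Kim24} anticipated a saving of this kind from low-rank attention.
\end{rmk}

\begin{rmk}[arbitrary task distributions]
The coefficients $\beta_{k,\ell}$ enter only through Lemma \ref{thm:three}(i). One can instead quote the Jackson inequality for dyadic splines \citep{Devore88}, which gives $\inf_{g\in V}\norm{f-g}_{L^p}\lesssim2^{-K\alpha}\norm{f}_{B^\alpha_{p,q}}$ for all $f\in B^\alpha_{p,q}(\XX)$. Since $p\ge2$, Theorem \ref{thm:main} then holds for every task distribution on the unit ball.
\end{rmk}

\section{Conclusion}

We gave an elementary proof that a DNN followed by linear attention learns Besov functions in context at the minimax rate. The model class contains a close approximation of a series estimator, in which the network supplies a basis that is orthonormal for the input distribution and attention averages the responses against it. Pretraining only has to compete with this one estimator.

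\paragraph{Limitations.} Like the original theorem, ours concerns a global minimizer of the pretraining loss under bounded noise, and says nothing about training dynamics. We do not revisit the anisotropic, coarser-basis and sequential extensions or the lower bounds of \citet{Kim24}. We also do not claim that the dependence on $T$ is optimal.

\appendix
\section*{\Large Appendix}

\section{Proof of Proposition \ref{thm:oracle}}\label{app:oracle}

Consider the excess loss
\[
Z_\Theta=(\tilde y-f_\Theta)^2-\tilde\xi^2=(F(\tilde x)-f_\Theta)(F(\tilde x)-f_\Theta+2\tilde\xi).
\]
Both factors are at most $2H$ in absolute value, and $\tilde\xi$ is centered and independent of the first. Hence $\E Z_\Theta=R(\Theta)$, $|Z_\Theta|\le4H^2$ and $\E Z_\Theta^2\le4H^2R(\Theta)$. Put $\lambda=1/(8H^2)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,
\[
\E e^{-\lambda Z_\Theta}\le1-\lambda R(\Theta)/2\le e^{-\lambda R(\Theta)/2}.
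\]
Let $\bar Z_\Theta$ be the average of $Z_\Theta$ over the $T$ pretraining tasks, and set $G_\Theta=R(\Theta)-2\bar Z_\Theta$. Independence gives $\E e^{\lambda TG_\Theta/2}\le1$. As $\Theta'$ ranges over a smallest $\epsilon$-net, Jensen's inequality yields
\[
\E\max_{\Theta'}G_{\Theta'}\le\frac{2}{\lambda T}\log\sum_{\Theta'}\E e^{\lambda TG_{\Theta'}/2}\le\frac{16H^2\log\mathcal N(\epsilon)}{T}.
\]
Changing the predictions by at most $\epsilon$ changes $Z$ by at most $4H\epsilon$, and hence $G$ by at most $12H\epsilon$. Since $\widehat\Theta$ minimizes $\bar Z$,
\[
R(\widehat\Theta)=2\bar Z_{\widehat\Theta}+G_{\widehat\Theta}\le2\bar Z_\Theta+\max_{\Theta'}G_{\Theta'}+12H\epsilon.
\]
Taking expectations completes the proof. \qed

\section{Proof of Lemma \ref{thm:three}}\label{app:besov}

\subsection{Truncation Error}

For $k\le K$, each $b_{k,\ell}$ belongs to $V$. In the expected squared norm of a finite sum of the remaining terms, the cross terms vanish because the coefficients are centered and uncorrelated. By Fatou's lemma,
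\[
\E\dist(F,V)^2\le\rho_+\sum_{k>K}\sum_\ell\E\beta_{k,\ell}^2\lesssim\sum_{k>K}2^{kd}\,2^{-k(2\alpha+d)}\lesssim2^{-2K\alpha}\asymp N^{-2\alpha/d}.
\]
This proves (i).

\subsection{Construction of the Features}

All polynomials below have degree at most $m$ in each variable. For $P=\sum_\nu c_\nu x^\nu$ we write $|P|_1=\sum_\nu|c_\nu|$. In this subsection, $x_i$ denotes the $i$th coordinate of $x\in\XX$.

\begin{lemma}\label{thm:net}
Let $Q=\prod_i[u_i,v_i]\subseteq\XX$, let $J\ge1$ be an integer, and let $|P|_1\le2^J$. There is $C=C(d,m)$ such that, for every $L\ge CJ$, some $g\in\DNN(L,W_0,LW_0(W_0+1),2)$ satisfies $\norm{g-P1_Q}_{L^2(\XX)}\le C2^{-J}$.
\end{lemma}

\begin{proof}
We describe a computation on $d+4$ registers $x_1,\dots,x_d,a,s,t,z$, the last four initially zero. A \emph{step} simultaneously replaces the registers by affine functions, with coefficients in $[-2,2]$, of their positive and negative parts. If each register $w$ is stored as $(\eta(w),\eta(-w))$, then $L-1$ steps give a network in the stated class. Idle steps are allowed, so it suffices to use $O(J)$ steps.

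\emph{Multiplication.} To multiply $a\in[-1,1]$ by $x_i$, set $(s,t,a)\leftarrow(\frac{a+x_i}2,\frac{a-x_i}2,0)$, so that the desired product is $s^2-t^2$. Then for $j=0,\dots,J-1$, set
\[
(s,t,a)\leftarrow\big(2|s|-1,\ 2|t|-1,\ a+4^{-j}(|s|-|t|)\big).
\]
Both $s$ and $t$ stay in $[-1,1]$. By the identity $s^2=|s|-\frac14+\frac14(2|s|-1)^2$, the desired product equals $a+4^{-j}(s^2-t^2)$ after $j$ iterations. The final $a$ therefore has error at most $4^{-J}$. Two more steps replace $a$ by $\clip_1(a)=\frac12(|a+1|-|a-1|)$, which does not increase the error.

\emph{The polynomial.} Compute each monomial $x^\nu$ in turn, starting from $a=1$ and using at most $md$ multiplications. Since $|x_i|\le1$, its error is at most $md\,4^{-J}$. After each monomial, add $2^{-J}c_\nu a$ to $z$. At the end, $|z|\le1$ and $|z-2^{-J}P(x)|\le md\,4^{-J}$ on $\XX$.

\emph{The cutoff.} Let $\Delta(x)=\sum_i(\eta(u_i-x_i)+\eta(x_i-v_i))$. Compute $a=16^J\Delta(x)$ by $O(d)$ steps followed by $4J$ doublings. In two more steps, set
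\[
z\leftarrow\eta(z-a)-\eta(-z-a).
\]
This leaves $z$ unchanged on $Q$, makes it zero where $\Delta\ge16^{-J}$, and keeps $|z|\le1$. The remaining set $\{x\in\XX\mid0<\Delta(x)<16^{-J}\}$ has volume at most $2d\,16^{-J}$. Thus $\norm{z-2^{-J}P1_Q}_{L^2(\XX)}\le(md+\sqrt{2d})\,4^{-J}$. Doubling $z$ another $J$ times gives $g$.
\end{proof}

We now prove (ii). On each cube $Q$ of the partition, choose a basis of the polynomials that is orthonormal for the restriction of $\PX$ to $Q$. The resulting functions $P1_Q$ form an orthonormal basis of $V$. Append zero components to obtain $\psi:\XX\to\RR^N$.

If $Q$ has lower corner $2^{-K}\ell$, write $P(x)=\tilde P(2^Kx-\ell)$. Then
\[
1=\int_QP^2\,\mathrm d\PX\ge\rho_-2^{-Kd}\norm{\tilde P}_{L^2(\XX)}^2.
\]
The polynomials form a fixed finite-dimensional space, on which all norms are equivalent, so $|\tilde P|_1\lesssim\sqrt N$. It follows that
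\[
\sup_Q|P|\lesssim\sqrt N,\qquad |P|_1\le2^{(K+1)md}|\tilde P|_1\lesssim N^{m+1/2}.
\]
At any point at most $(m+1)^d$ components of $\psi$ are nonzero. Hence $\norm{\psi(x)}\le C_0\sqrt N\le B_N'$ when $C_0$ is large enough.

Choose $J\lesssim\log N$ so that $2^J$ exceeds $N^{1+\alpha/d}$ and every $|P|_1$. For large enough $C_0$, Lemma \ref{thm:net} applies to each component $\psi_j$ and gives a network $g_j\in\DNN(L,W,S,M)$, after padding with zero neurons. Set $\phi^*=\Pi\circ(g_1,\dots,g_N)$. The projection $\Pi$ is $1$-Lipschitz and fixes $\psi(x)$, so
\[
\E\norm{(\phi^*-\psi)(\tilde x)}^2\le\rho_+\sum_{j=1}^N\norm{g_j-\psi_j}_{L^2(\XX)}^2\lesssim N4^{-J}\le N^{-1-2\alpha/d}.
\]

\subsection{Metric Entropy}

Put $\Lambda=(W+1)M$. By induction, the outputs of layer $l$ of any network in $\DNN(L,W,S,M)$ are at most $\Lambda^l$ in absolute value. Suppose that corresponding scalar parameters of two models differ by at most $\delta$. For each of the $N$ pairs of networks, the largest difference $e_l$ between outputs at layer $l$ satisfies
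\[
e_0=0,\qquad e_l\le\Lambda e_{l-1}+\Lambda^l\delta,\qquad\text{so that}\qquad e_L\le L\Lambda^L\delta.
\]
Therefore $\norm{(\phi-\phi')(x)}\le\sqrt NL\Lambda^L\delta$, while $\norm{\Gamma-\Gamma'}_{\mathrm{op}}\le N\delta$. Since $L\lesssim\log N$, \eqref{eqn:lip} shows that the two predictions differ by at most $N^c\delta$ for a constant $c>0$.

A model has at most $N^2+NLW(W+1)$ scalar parameters, each at most $C_3\vee M$ in absolute value. Divide this parameter cube into cells of side at most $\epsilon N^{-c}$, and pick one admissible parameter vector from each cell that contains one. The chosen models form an $\epsilon$-net, and the logarithm of their number is $O((N^2+NL)\log(N/\epsilon))$. This proves (iii). \qed

\end{document}
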